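\documentclass{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\asinh}{asinh}

\title{Attaining $1-1/\eu$ with Nearly Linearly Many Queries for\\
Budgeted Submodular Maximization on the Integer Lattice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Allocating a budget among items that can be bought repeatedly leads to maximizing a monotone DR-submodular function on the integer lattice under a knapsack constraint. We show that the optimal ratio $1-1/\eu$ can be attained, with no $\eps$ loss and for arbitrary integer costs, by a randomized algorithm that makes $n\log^{O(1)}(nr)$ value queries, where $n$ is the dimension and $r$ is the budget. This is new already for set functions, where the best previous bound was $O(n^2)$ and deterministic algorithms need $\Omega(n^{4/3})$ queries. The algorithm tests random items against prices that are designed to control the amount of budget left unused.
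\end{abstract}

\section{Introduction}

Selection problems such as sensor placement and advertising have objectives with diminishing returns, and often allow several copies of an item. A function $f:\mathbb Z_+^{\mathcal V}\to\mathbb R$, with $|\mathcal V|=n$, is \emph{DR-submodular} if the gain $f(\mathbf x+\mathbf 1_e)-f(\mathbf x)$ is nonincreasing in $\mathbf x$ for each $e\in\mathcal V$. It is \emph{monotone} if these gains are nonnegative. Given such a function with $f(\mathbf 0)=0$, positive integer costs $\mathbf c$, multiplicities $\mathbf b$ and an integer budget $r$, we study
\begin{equation}\label{eq:problem}
\OPT=\max\{f(\mathbf x):\ \mathbf c^\top\mathbf x\le r,\ \ \mathbf x\le\mathbf b,\ \ \mathbf x\in\mathbb Z_+^{\mathcal V}\}.
\end{equation}
The function is accessed through a value oracle, and we count oracle queries. The case $\mathbf b=\mathbf 1$ is the classical problem of maximizing a monotone submodular set function under a knapsack constraint. No constant ratio above $1-1/\eu$ is achievable with polynomially many queries \cite{nw}.

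For unit costs, Schiabel, Kungurtsev and Mare\v cek \cite{skm} proposed carrying the sampling of \textsc{Stochastic Greedy} \cite{mirz} over to the lattice, by testing random coordinates against a threshold. Their aim was a ratio close to $1-1/\eu$ at nearly linear cost. We ask whether sampling can reach $1-1/\eu$ itself, and for all costs. General costs arise naturally here, since writing the multiplicities in binary turns even a unit-cost instance into a knapsack instance with costs on many scales.

\subsection{Our Results}

We prove that $n\log^{O(1)}(nr)$ queries suffice to find, with high probability, a solution of \eqref{eq:problem} of value at least $(1-1/\eu)\OPT$ (Theorem~\ref{thm:main}). In particular:
\begin{itemize}
\item for set functions under a knapsack constraint, the bound $O(n^2)$ of \cite{jiang} drops to nearly linear, and the dependence on $n$ is optimal up to logarithmic factors \cite{li};
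\item randomization gives a polynomial saving, since deterministic algorithms need $\Omega(n^{4/3})$ queries \cite{jiang};
\item the loss $\eps$ in the nearly linear algorithm of \cite{enk}, and its exponential dependence on $1/\eps$, are removed.
\end{itemize}
The exponent of the logarithm is an absolute constant. It comes from a compactness argument and is not made explicit, so the result concerns query complexity and is not meant for practical use.

\section{Background and Notation}

\paragraph{Notation}
For a set function we write $f(R\mid S)=f(R\cup S)-f(S)$. Additive quantities are extended to sets by summation, as in $c(S)$. We allow repeated items in a set. A repeat is paid for again and adds no value. The fractional part of $x$ is $\{x\}$, and $U(x)=\lceil x\rceil-x$ is the \emph{sawtooth}.

\subsection{Prior Work}

Sviridenko \cite{svir} attained $1-1/\eu$ under a knapsack constraint with $O(n^5)$ queries. This was reduced to $O(n^4)$ \cite{kss,fns}, and recently to $O(n^2)$ by Jiang \emph{et al.} \cite{jiang}. These algorithms are deterministic and their bounds do not involve $r$. Ene and Nguyen \cite{enk} reach $1-1/\eu-\eps$ with nearly linearly many queries, at an overhead of $(1/\eps)^{O(1/\eps^4)}$. Soma and Yoshida \cite{sy} reach the same ratio for \eqref{eq:problem} in polynomial time. Li \emph{et al.} \cite{li} give a deterministic $(1/2-\eps)$-approximation for monotone submodular set functions under a knapsack constraint with $O_\eps(n)$ queries, which we use once as a subroutine.

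Several of our tools are borrowed. Sampling and threshold tests come from \cite{mirz,bv} and are combined in \cite{skm}. Guessing a marginal value, taking the cheapest item that attains it, and keeping the fractional support bounded are ideas of \cite{enk}. We use pipage rounding \cite{as,ccpv}. Swapping items whose weights grow with time is in the spirit of \cite{fw,poisson}. The second-order gain of a greedy step, which is our source of slack, also underlies the modified density rule of \cite{jiang}. What we add is a way to control the unused budget.

\paragraph{Reduction from Lattice to Set}
Following \cite{enr}, assume $b_ec_e\le r$ and split $b_e$ into $O(\log 2r)$ parts whose subset sums are exactly $0,\dots,b_e$. A part of size $l$ becomes an item of cost $lc_e$. By diminishing returns, the induced set function is monotone and submodular. It is therefore enough to treat set functions.

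\section{Our Algorithm}

\paragraph{Normalization}
Add valueless items of costs $1,2,4,\dots\le r$, so that some optimal set $O=\{o_1,\dots,o_k\}$ costs exactly $r$. From now on $n$ counts all items, and costs are divided by $r$. Put $y_j=c(o_j)$, with $y_1\ge\dots\ge y_k$. Given a target $0<V\le\OPT$, replace $f$ by $\min\{f/V,1\}$. Define
\[
h(S)=-\ln(1-f(S)),\qquad \psi(S)=h(S)-c(S).
\]
We call $\psi$ the \emph{surplus}. The algorithm \emph{wins} when it queries a feasible set with $h\ge1+n^{-2}$. Until then, queried feasible sets have $1-f\ge1/3$, as $n$ is large. Let $s$ be the power of two in $[\sum y_j^2,\,2\sum y_j^2)$. Then
\[
s\ge\max\{1/n,1/r\},\qquad y_j\le\sqrt s,\qquad \textstyle\sum_{y_j>x}y_j\le s/x .
\]

\paragraph{The idea}
A greedy step of cost $y$ raises $h$ by about $y+y^2/2$. If the optimal items cost about $w$, a greedy run thus earns a surplus of $w/2$, but it may leave almost $w$ of the budget unused. When the optimal costs are irregular, we can fill the budget more accurately than that. When they are close to an arithmetic progression, the unused amount is a sawtooth function of the accumulated rounding error. Suitable prices make this error behave like a symmetric random walk, so the loss is $w/2$ and exactly cancels the surplus. We break the tie by inserting some items with weight $1/2$, which halves the variance of the walk where variance is harmful. A bounded number of exceptional items are handled separately, in slots.

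\paragraph{Procedures}
The algorithm is a collection of \emph{procedures}. A procedure may \emph{guess} from lists of polylogarithmic length. It tries all guesses, and the analysis follows the correct ones. Except in Lemma~\ref{lem:large}, it guesses $s$, discards items costing more than $\sqrt s$, and queries all singletons. It uses constants
\[
1/\eps\ \ll\ m\ \ll\ 1/\delta\ \ll\ L\ \ll\ 1/b,
\]
each sufficiently large in terms of the earlier ones, and we put $\beta=b\sqrt s$. Its basic step is Algorithm~\ref{alg:ascent}.

\begin{algorithm}[t]
\caption{\textsc{Ascent} for a potential $\Phi$ with tolerance $\gamma$.}\label{alg:ascent}
\While{the stopping condition does not hold}{
With probability $1/n$, compute for each item the positive part of the gain in $\Phi$ of its best move, and \Return ``stuck'' if these sum to at most $\gamma$\;
Sample a uniform item, and make its best move if that increases $\Phi$\;}
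\end{algorithm}

\paragraph{States}
A \emph{state} $X$ is a list of items, each with a weight in $[0,1]$ and a \emph{nominal cost} $\hat c$ at least its true cost. A \emph{realization} keeps each member independently, with probability equal to its weight. Let $f(X)$ and $\hat c(X)$ be the expected value and nominal cost, and put $h(X)=-\ln(1-f(X))$ and $\psi(X)=h(X)-\hat c(X)$. Only boundedly many weights will be fractional, so evaluating a state takes a constant number of queries.

We now describe a \emph{run}. It has a clock $t$, starting at $0$, and a real \emph{offset} $z$.

\paragraph{Slots}
The analysis designates a set $H$ of at most $3m$ indices of $O$, each either \emph{early} or \emph{late}. Late indices satisfy $y_j\le\beta/(25m)$. Let $B$ be the set of remaining indices. Fix a modulus $\omega=\Theta(s)$. For each $j\in H$, guess the residue modulo $\omega$ of some $\hat y_j\in[y_j,y_j+\delta\omega]$, and create two \emph{slots}, each of weight $t/2$.

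A slot holds an \emph{entry} $(e,\hat c)$ with $\hat c\ge c(e)$ and $\hat c\equiv\hat y_j\pmod\omega$. We require $\hat c\le2\sqrt s$ in early slots and $\hat c\le\beta/(24m)$ in late ones. Initially each slot holds a blank, with no value, true cost $0$ and nominal cost in $[\omega,2\omega)$. Replacing one entry is a \emph{good swap} if it raises $\psi$ by at least $\delta^3s$.

Two slots of weight $1/2$ can be resolved in two ways. To \emph{settle} $j$ is to keep exactly one entry, chosen uniformly. To \emph{gamble} on $j$ is to keep each independently. Let $N_j\in\{0,1,2\}$ be the number kept. Both operations preserve the expected cost, and by submodularity neither decreases the expected value.

\paragraph{Moves}
The run has integer labels $a(e)$ and a \emph{frequency} $\xi$. Put
\[
\eta(e)=\xi c(e)-a(e),\qquad t(e)=\min\{c(e),\delta\sqrt s\},\qquad t_j=t(o_j).
\]
A move of weight $\theta\in\{1,1/2\}$ inserts $e$ with weight $\theta$ at its true cost. It adds $\theta t(e)$ to $t$, thereby raising the slot weights, and adds $\theta\eta(e)$ to $z$.

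A \emph{penalty} $P(t,z)$ with $|P|\le4$ is switched on, and $z$ is initialized, when the clock first reaches a given time. Before that, $P=0$. Let $P_0$ be the value of $P$ when it is switched on. Half moves are allowed only in Phase~1 below, with the penalty on, $t\ge1/2$ and $|\eta(e)|<\bar\eta$. The parameter $\bar\eta$ is $0$ unless specified.

Guess $\rho$ with $\rho\le\sum_By_j^2\le\rho+\eps s$. Let $Y$ be the mean square of the difference between $t$ and the realized cost of the inserted items. For a parameter $0<u\le2s$, the potential is
\begin{equation}\label{eq:potential}
\Phi=\psi(X)-uP(t,z)-\rho t/2+\eps s\,(t+\min\{t/\delta,2\})-\delta^3Y .
\end{equation}
Each inserted item remembers the value of $\eta$ it had when inserted. Suppose that after a half move two inserted items are fractional, and their values $\eta$ are both negative or both nonnegative. We move their weights in opposite directions, preserving the weighted sum of $\eta$, until one is integral. Along this line $f$, $h$ and $-Y$ are convex and $\hat c$ is linear, so we can choose an endpoint at which $\Phi$ has not decreased. Thus at most two inserted items remain fractional.

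\paragraph{The run}
\emph{Phase 1.} Apply \textsc{Ascent} to \eqref{eq:potential}, with $\gamma=\delta s$, until $t\ge1-L\sqrt s$. At a stuck state $X$, evaluate $X+e$ for every item $e$, added with weight $1$. If $t\ge\delta$ and a good swap exists, make one and resume. Otherwise the run \emph{halts}.

\emph{Checkpoint.} Consider the following random experiment. Change each slot weight to $1/2$ with probability $t$, and to $0$ otherwise. Round the fractional inserted items independently. Resolve the early slots by a rule that achieves a prescribed goal with probability at least $1-\eps$. By default all are settled and there is no goal. Evaluate all outcomes, and guess the one of largest surplus among those in which no slot was zeroed and the goal is achieved. Continue from this state $X_1$ with the same $t$ and $z$, and evaluate $X_1+e$ for every $e$.

\emph{Phase 2.} Freeze the late slots. Apply \textsc{Ascent} to $\psi-uP+\eps\sqrt s\,\hat c/L$, using full moves of items of cost at most $\beta/4$, until $\hat c\ge1-\beta$. If it gets stuck, the run halts. Otherwise it \emph{finishes}, and the realizations of its last state are its \emph{end sets}. An end set has $1-\hat c(S)\in[\beta/2,5\beta/4]$.

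The penalties, and the way an end set is completed, are chosen in the analysis.

\section{An Analysis}

\subsection{Probabilistic Approximation Guarantees}

Define the \emph{shares} $v_j(S)=f(o_j\mid S\cup\{o_1,\dots,o_{j-1}\})$. They are nonincreasing in $S$, at most $f(o_j\mid S)$, and sum to $1-f(S)$. Extend them to states by expectation, and put $p_j=v_j/(1-f)$. Then
\begin{equation}\label{eq:shares}
\textstyle\sum_j(p_j-y_j)=0 .
\end{equation}

\begin{lemma}\label{lem:ascent}
If the potential stays in an interval of length $R$ until the stopping condition holds, then \textsc{Ascent} evaluates $O(n+nR/\gamma)$ moves in expectation.
\end{lemma}
\begin{proof}
Truncate each gain at $\gamma$. The truncated gains of the moves made total at most $R+\gamma$. An iteration at a state that is not stuck has expected truncated gain at least $\gamma/n$. An iteration at a stuck state returns with probability $1/n$. Each iteration evaluates $O(1)$ moves in expectation.
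\end{proof}

\begin{lemma}\label{lem:cap}
From a feasible set of surplus at least $1000s$, one can win with $O(n\log^2n)$ expected queries.
\end{lemma}
\begin{proof}
Let $\Psi$ be the surplus. By starting from the best singleton if it is better, we may assume $f(e)\le c(e)+\Psi$ for all $e$. Apply \textsc{Ascent} to $\psi+\lambda c$ with $\gamma=\lambda/4$, where a move inserts an item that fits. Start with $\lambda=\Psi/10$ and double $\lambda$ whenever stuck. Stop when $\psi\ge2\Psi$ or the unused budget is at most $\Psi/10$.

Suppose we are stuck with unused budget $x>\Psi/10$. The optimal items that fit have total cost at least $1-s/x\ge1/2$. The others have $p_j\le3f(o_j)\le33y_j$. By \eqref{eq:shares}, $\lambda/4\ge\lambda/2-33\sum_{y_j>x}y_j$. Hence the total surplus lost is at most
\[
\int_0^1\Big(\frac\Psi{10}+264\sum_{y_j>x}y_j\Big)dx\le\frac\Psi{10}+264s .
\]
So we either reach $h\ge1+\Psi/2$ and win, or double the surplus and start again. There are $O(\log n)$ restarts, each with $O(\log n)$ calls, and $R=O(\lambda)$ in each call.
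\end{proof}

Every procedure invokes Lemma~\ref{lem:cap} when it can. By Jensen's inequality, we may therefore assume the following \emph{cap}: every evaluated state whose realizations are feasible has $\psi\le1000s$. In particular $f(e)\le c(e)+1000s$.

Suppose a random state $X'$ has $\Ex f(X')\ge f(X)$ and $\Ex\hat c(X')=\hat c(X)$. Then $\Ex\psi(X')\ge\psi(X)$. If the cap applies to all outcomes, every event of probability $p$ contains an outcome with
\begin{equation}\label{eq:round}
1000s-\psi(X')\le(1000s-\psi(X))/p .
\end{equation}

We take the constants of a procedure to be rational and its smooth functions from fixed countable families, so that there are countably many procedures. Call a sequence of normalized instances \emph{bad} if $n\to\infty$ and each procedure wins with probability at least $1/2$ on only finitely many of them. We show that no bad sequence exists. Fix one, and pass to subsequences freely. The notation $o(\cdot)$ refers to the sequence, with all constants fixed. Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on the sequence, but not on $\eps,m,\delta,L,b$. Those in $O_\eps$ may depend on $\eps$, and those in $O_m$ on $\eps$ and $m$. Since $s\ge1/n$, reaching $h\ge1+\Omega(s)$ wins.

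\begin{lemma}\label{lem:large}
Along a bad sequence, $s\to0$.
\end{lemma}
\begin{proof}
Otherwise we may assume $y_1\ge\alpha$ for a constant $\alpha>0$. We follow the scheme of \cite{enk} and show that it has a strict margin. Let $M$ be a large constant. Cut $o_2,o_3,\dots$ into blocks of $M^2$ items, allowing short or empty blocks at the end. One of the first $M$ blocks has total share $\sum v_j(\varnothing)\le1/M$. Let $O_1$ and $O_2$ be the items before and after it, and let $D=1-c(O_1)$. Then $|O_1|\le M^3$, $f(O_1\cup O_2)\ge1-1/M$, and the items of $O_2$ cost at most $D/M^2$. Guess $\hat D\in[(1-1/M)D,D]$.

Build a state in $M$ rounds. In a round, for each $o\in O_1$ in turn, guess its current expected marginal value from below to within $M^{-4}$. Add with weight $1/M$ the cheapest item attaining the guess, as a \emph{representative} of $o$. Then, if $D>0$, make passes $i=2M^2,\dots,1$ over the items of cost at most $2\hat D/M^2$. Pass $i$ adds with weight $1$ each item of marginal value at least $i\,c(e)/(M\hat D)$. Stop once the passes have spent more than $(1-2/M)\hat D/M$.

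If this happens in pass $i$, the passes gain at least $(1-2/M)i/M^2$. Hence $i<2M^2$, and by the previous pass the marginal values of $O_2$ now sum to at most $(i+1)D/(M\hat D)$. If it never happens, the same bounds hold with $i=0$. So a round from $X$ to $X'$ gains at least $(1-f(X'))/M-O(M^{-2})$, and the final state has $f(X)\ge1-1/\eu-O(1/M)$. Keeping one uniformly chosen representative of each $o\in O_1$ gives a feasible set, and by subadditivity it does not decrease the expected value.

Let $X^-$ be $X$ without the representatives of $o_1$, and let $\mu$ be their average marginal value at $X^-$. Keeping one of them gives $f(X^-)+\mu$. On the other hand, with $N\sim\mathrm{Bin}(M,1/M)$, subadditivity and Jensen's inequality give
\[
f(X)\le f(X^-)+\Ex\min\{1,\mu N\}=f(X^-)+\mu-\Ex(\mu N-1)^+ .
\]
If $\mu\ge\alpha/100$, the last expectation is bounded away from $0$ for all large $M$, and we win. Otherwise rounding $X^-$ gives a set $S$ with $c(S)\le1-y_1$ and $1-f(S)\le1/\eu+\alpha/50$. The set $O$ splits into at most $3/y_1$ groups of cost at most $y_1$, and one of them has marginal value at least $(1-f(S))\alpha/3$. The algorithm of \cite{li}, applied to $f(\cdot\mid S)$, finds a third of this. We win, since $(1/\eu+\alpha/50)(1-\alpha/9)\le1/\eu-\alpha/50$.
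\end{proof}

We turn to runs. Put $\Delta_j^\theta=P(t+\theta t_j,z+\theta\eta(o_j))-P(t,z)$. A state is \emph{safe} if at least one of the following holds:
\begin{enumerate}
\item[(S1)] $\sum_B(1-y_j)\Delta_j^1\le0$;
\item[(S2)] half moves are allowed for all $o_j$ with $j\in B$, and $u\sum_B\Delta_j^{1/2}\le-s$.
\end{enumerate}

\begin{lemma}\label{lem:run}
(a) If a safe state is stuck, then the run is in Phase~1, $t\ge\delta$, and for some $j\in H$ putting $(o_j,\hat y_j)$ into a slot of $j$ is a good swap.
(b) If the run finishes, its last state satisfies
\[
\psi\ge\tfrac12\textstyle\sum_By_j^2+uP(t,z)-uP_0-O(\eps s).
\]
Both claims persist if $\xi$ and $z$ are altered at stuck states, at a total loss of potential of at most $\eps s$.
\end{lemma}
\begin{proof}
In Phase~1 we have $\Phi\ge-O(s)$, and hence $\psi\ge-O(s)$. Where the cap applies, it follows that $Y=O(s/\delta^3)$. The weighted cost of the inserted items then differs from $t$ by $O(\delta^{-3/2}\sqrt s)$. A move changes this difference by $O(\sqrt s)$, and the fractional members have total nominal cost $O(m\sqrt s)$. As $L$ is large, induction shows that the cap applies throughout Phase~1 and the checkpoint, and that $1-\hat c(X_1)\in[L\sqrt s/2,2L\sqrt s]$. In Phase~2 it applies by construction.

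At the end of Phase~1, $\Phi\ge-uP_0-\eps s$ and $t=1-o(1)$. The checkpoint loses $O(\eps s)$ by \eqref{eq:round}, and Phase~2 lowers $\psi-uP$ by $O(\eps s)$. This proves (b). The cap applied to $X+o_j$ gives
\begin{equation}\label{eq:excess}
p_j-y_j\le O(s)\quad\text{for all $j$, at stuck states of Phase 1 and at $X_1$.}
\end{equation}

For (a), consider a safe stuck state in Phase~1 for which the conclusion fails. Put $g=1-f(X)$. Let $f_i$ be the derivative of $f$ in the weight of slot $i$, and set
\[
\textstyle A=\frac12\sum_i(f_i/g-\hat c_i),\qquad A^*=\sum_H(p_j-y_j)\le O_m(s).
\]
Putting $(o_j,\hat y_j)$ into its slot $i$ raises $\psi$ by at least $\frac t2(p_j-\hat y_j-f_i/g+\hat c_i)$. So if $t\ge\delta$, then $A\ge A^*-O_m(\delta s)$. If $t<\delta$, all slots are blank and $A\ge-O_m(s)$. Since $1-o(1)\le\sum_Bt_j\le1$, equation \eqref{eq:shares} gives
\begin{equation}\label{eq:balance}
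\sum_B(p_j-y_j+t_jA)\ge\begin{cases}-O_m(\delta s)&t\ge\delta,\\-O_m(s)&t<\delta.\end{cases}
\end{equation}

Consider a move of $o_j$, with $j\in B$, and first raise the slot weights by $\theta t_j/2$. The function $f$ is multilinear in these weights and varies by $O_m(\sqrt s)$ over their range. It therefore increases by at least $\frac12\theta t_j\sum_if_i-O_m(t_j^2\sqrt s)$. The share $v_j$ drops by $O_m(t_jd_j)$, where $d_j$ is the difference between its values with all slots absent and all slots present. The shares sum to $1-f$, so $\sum_jd_j=O_m(\sqrt s)$. As $t_j\le\delta\sqrt s$, the whole move increases $f$ by at least
\[
\textstyle\theta g\big(p_j+\frac12t_j\sum_if_i/g-\zeta_j\big),\qquad\text{where }\sum_B\zeta_j=O_m(\delta s).
\]
By convexity,
\begin{equation}\label{eq:tangent}
(1-y)(-\ln(1-x)-y)\ge x-y+(1-y)y^2/2 .
\end{equation}
Thus the change $\Delta\psi$ of the surplus satisfies
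\begin{align*}
(1-y_j)\Delta\psi&\ge p_j-y_j+t_jA-\zeta_j+(1-y_j)y_j^2/2&&\text{for a full move},\\
2\Delta\psi&\ge p_j-y_j+t_jA-\zeta_j&&\text{for a half move}.
\end{align*}
Since $\sum_j(y_j-t_j)\le\sqrt s/\delta$, the absolute changes of $\delta^3Y$, taken before any rounding, sum over $j$ to $O(\sqrt\delta\,s)$.

Under (S1), add the gains in $\Phi$ of the full moves with weights $1-y_j$. The terms $y_j^2/2$ pay for $-\rho t/2$. For $t<\delta$, the term $\eps st/\delta$ pays for the second case of \eqref{eq:balance}. The sum is at least $\eps s-O_m(\sqrt\delta\,s)>\delta s$. Under (S2), the gains of the half moves sum to at least $s-\rho/4-O_m(\sqrt\delta\,s)>\delta s$. In both cases the state is not stuck, a contradiction.

In Phase~2 the shares only decrease, while $1-f$ changes by a factor $1-O(L\sqrt s)$. So \eqref{eq:excess} yields $p_j-y_j\le O(Ls)$. Only boundedly many indices are in $H$ or have $y_j>\beta/4$. By \eqref{eq:shares}, \eqref{eq:tangent} and (S1), the weighted gains of the others sum to at least $\eps\sqrt s/L-o(\sqrt s)>\delta s$.
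\end{proof}

To complete an end set $S$, put $g=1-f(S)$. A \emph{scan} with discounts $0\le d(e)<c(e)$ goes through a list of items. It appends $e$ to the current set $T\supseteq S$ if $f(e\mid T)\ge g\,(c(e)-d(e))$. By submodularity, any subfamily $R$ of the items appended in successive scans raises $h$ of the starting set by at least $c(R)-d(R)$. In all our scans, $T$ is a queried feasible set together with $O(\beta/s)$ items of cost $O(s)$. Hence $f(T)-f(S)=O(\beta)\le\sqrt s$ unless we have won.

\begin{lemma}\label{lem:scan}
There is a constant $\Lambda$, independent of $b$, such that we either win or the optimal items visited by any one scan have total discount at most $\Lambda\sqrt s$.
\end{lemma}
\begin{proof}
Let $S_1\subseteq S$ be the realization of $X_1$ with the same late entries as $S$, and let $g_1=1-f(S_1)$. By \eqref{eq:round}, $\psi(S_1)\ge-O_m(s)$, and so $g_1\le g+O(L\sqrt s)$. Make one pass over all items, adding $e$ to a set $R$ if $f(e\mid S_1\cup R)\ge g_1(1+L\sqrt s)c(e)$. Stop if $f(R\mid S_1)\ge g_1\sqrt s$. In that event $c(R)\le2\sqrt s$, so $S_1\cup R$ is feasible, and the surplus has grown by at least $Ls/2$. This contradicts the cap.

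So the pass is completed, and $v_j(S_1\cup R)\le g_1(1+L\sqrt s)y_j$ for all $j$. For any set $J$ of indices,
\[
\sum_Jf(o_j\mid T)\ge\sum_Jv_j(T\cup R)\ge g-2\sqrt s-g_1(1+L\sqrt s)(1-y(J))\ge g\,y(J)-O(L\sqrt s).
\]
A visited item, whether appended or not, has $f(o_j\mid T)<g\,(y_j-d(o_j))$. Take for $J$ the visited indices.
\end{proof}

The \emph{standard discount} is $d(e)=\eps s\,c(e)/\beta$. With it, a feasible completion loses $O(\eps s)$. Also, the visited optimal items have total cost at most $\Lambda b/\eps$, which is as small as we like. A \emph{plain run} has $H=\varnothing$ and $P=0$. It always finishes, by Lemma~\ref{lem:run}.

The probability measures that put mass $y_j$ at $y_j/s$ have mean at most $1$, so we may assume that they converge weakly. Let $w_0\le1$ be the least point in the support of the limit. Since $y(H)=o(1)$, we always have
\begin{equation}\label{eq:slack}
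\textstyle\sum_By_j^2\ge(w_0-o(1))s .
\end{equation}
Moreover $w_0>0$. Otherwise a plain run, followed by a scan of the items of cost at most $s/10$, fills the budget to within $s/10$ with surplus at least $s/4-O(\eps s)$, and wins.

The \emph{band} consists of the items with cost in $[0.9w_0s,1.1w_0s]$. Its optimal items have total cost $\Omega(1)$. Let $w$ be the cost of one of them that is a median for the weights $y_j$. Let $\tilde w$ be $w$ rounded to a multiple of $s^{3/2}/\lceil\ln n\rceil$.

\begin{lemma}\label{lem:fill}
We have $w/s\to w_0$, and a procedure can either win or obtain $\tilde w$. Further, let $T$ be a feasible superset of an end set, and let $\max\{c(T),1-2\beta\}\le c^\dagger\le1$. Then we can win or find a feasible set with
\begin{equation}\label{eq:fill}
h\ge1+(h(T)-c^\dagger)-w\,\{(1-c^\dagger)/w\}-O(\eps s).
\end{equation}
\end{lemma}
\begin{proof}
After a plain run ending in $S$, scan the band in increasing order of cost until $\lceil2\beta/(w_0s)\rceil$ items have been appended. Then do the same in decreasing order. By Lemma~\ref{lem:scan}, both scans reach their quota. Let $w^-$ and $w^+$ be the last costs they take. The optimal band items below $w^-$ have total cost at most $\Lambda b/\eps$, and so do those above $w^+$. In particular $w^-\le w\le w^+$.

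Let $N=\lfloor(1-c(S))/w^-\rfloor$. If $N(w^+-w^-)\ge w^-$, then $N$ items of the first scan fit and $N$ items of the second do not. Exchanging them one at a time fills the budget to within $0.2w_0s$, which wins by Lemma~\ref{lem:run}(b) and \eqref{eq:slack}. Otherwise $w^+-w^-=O(s^{3/2}/b)$.

The sequence is bad, so for each choice of constants the second alternative occurs in some execution, on all but finitely many instances. Letting $b\to0$ shows that $w/s\to w_0$. Fixing one choice of constants gives an interval of length $O(s^{3/2})$ from which to guess $\tilde w$. It also gives a constant $M_0$ such that the optimal items with costs in $[w-M_0s^{3/2},w]$ have total cost $\Omega(1)$.

For \eqref{eq:fill}, scan in increasing order the band items of cost at least $\tilde w-2M_0s^{3/2}$, until $\lceil3\beta/\tilde w\rceil$ have been appended. By Lemma~\ref{lem:scan} they all cost at most $w$. The first $\lfloor(1-c^\dagger)/w\rfloor$ of them fit, and they raise $h$ by at least $w$ each, up to a total error of $O(\beta\sqrt s+\eps s)=O(\eps s)$.
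\end{proof}

Next we show that the optimal costs are close to an arithmetic progression. For $q\in\{1,2\}$, let $a(e)$ be the integer nearest to $qc(e)/\tilde w$, and put
\[
u=\tilde w/q,\qquad \xi^0=q/w,\qquad a_j=a(o_j),\qquad \eta_j^0=\xi^0y_j-a_j .
\]

\begin{lemma}\label{lem:prog}
Along a subsequence, some $q\in\{1,2\}$ has the following properties.
\begin{enumerate}
\item[(i)] For each fixed $x>0$, the number of $j$ with $|\eta_j^0|>x$ is bounded.
\item[(ii)] If $q=2$, we can choose any fixed number of indices with $a_j$ odd, $\eta^0_j=o(1)$ and $y_j=o(\sqrt s)$.
\item[(iii)] $\sum_j|\eta_j^0|=O(s^{-1/2})$.
\end{enumerate}
\end{lemma}
\begin{proof}
Call $\phi\in\mathbb R/\mathbb Z$ \emph{abundant} if, for every neighbourhood of $\phi$, the number of $j$ with $y_j/w$ in it is unbounded along the sequence. Suppose $\phi\notin\{0,1/2\}$ is abundant. For some $K$, the points $i\phi$ with $|i|\le K$ leave no gap longer than $0.35$. Only boundedly many $y_j$ exceed $\beta/(25m)$. So on infinitely many instances we can take $m$ late indices with $y_j/w$ within $\delta$ of $\phi$. Run with $\omega=\tilde w$ and $P=0$.

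Up to an error $O_m(\delta)$, the value of $(1-\hat c(S))/w$ modulo $1$ is a constant minus $\phi\sum(N_j-1)$. Some value of this sum in $[-K,K]$ therefore makes its fractional part at most $0.4$. Gamble until the sum takes that value, and settle the other indices. By recurrence of the lazy random walk, this succeeds with probability at least $1-\eps$. Then Lemma~\ref{lem:run}(b), \eqref{eq:round}, \eqref{eq:slack} and \eqref{eq:fill} give $h\ge1+0.1w-O(\eps s)$, a win.

So only $0$ and $1/2$ can be abundant. If $1/2$ is abundant, take $q=2$ and a subsequence on which (ii) holds. Otherwise take $q=1$. Compactness of the circle gives (i).

Suppose that $\sqrt s\sum|\eta_j^0|\to\infty$ along a subsequence. The same then holds for $\tilde\eta(e)=qc(e)/\tilde w-a(e)$. Consider the items with $100c(e)/\beta\le|\tilde\eta(e)|\le0.1$. By (i), the optimal items outside this class contribute at most $100/\beta+O(1)$ to the sum. Restrict the class to one sign of $\tilde\eta$ and one parity of $a$, keeping a quarter of the rest.

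After a plain run, scan this class with $d(e)=\eps s|\tilde\eta(e)|$, until the appended items have $\sum|\tilde\eta|\ge3$. By Lemma~\ref{lem:scan} this happens, and these items cost at most $0.04\beta$. Each successive pair of them moves $c/\tilde w$ around the circle by at most $0.2$, always in the same direction, and the total is more than one turn. So some prefix gives a set $T$ with $\{(1-c(T))/w\}\le0.3$, and \eqref{eq:fill} wins. This proves (iii).
\end{proof}

From now on there are no late indices if $q=1$. If $q=2$ there are $\lceil\log_2m\rceil$ of them, chosen as in (ii). The modulus always satisfies $\omega=w(1+O(\sqrt s))$.

\begin{lemma}\label{lem:finish}
Suppose a run finishes and $P_0\le1/2-\Omega(1)$. Suppose there is a real $\tilde z$ with $U(\tilde z)\le P(t,z)+O(\eps)$ such that every end set $S$ has an integer $I$ with
\begin{equation}\label{eq:finish}
\xi^0(1-c(S))\ \ge\ I-\tilde z\ =\ \xi^0(1-\hat c(S))+O(\eps).
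\end{equation}
Then we win.
\end{lemma}
\begin{proof}
If $q=2$, every late entry has $\xi^0\hat c$ within $O(\delta)$ of an odd integer. So the parity of $I$ is that of $\sum_{\rm late}N_j$, up to a fixed shift. We want $\lfloor I-\tilde z\rfloor$ to be even. If settling all late indices does not achieve this, gamble until some $N_j\ne1$ and settle the rest. This fails with probability at most $1/m$.

In either case, \eqref{eq:round} gives an end set for which $q$ divides $\lfloor I-\tilde z\rfloor$, at a loss of $O(\eps s)$. Define $c^\dagger$ by $\xi^0(1-c^\dagger)=I-\tilde z$. Then $c^\dagger\ge c(S)$, $c^\dagger=\hat c(S)+O(\eps s)$, and $w\{(1-c^\dagger)/w\}=uU(\tilde z)+o(s)$. Lemma~\ref{lem:run}(b), \eqref{eq:slack} and \eqref{eq:fill} give $h\ge1+w/2-uP_0-O(\eps s)\ge1+\Omega(s)$.
\end{proof}

Let $E=\sum_j(\eta_j^0)^2$. By (i) and (iii), $E=o(s^{-1/2})$. The frequency at which the errors of $B$ sum to zero is
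\[
\xi_H=\frac{\sum_Ba_j}{y(B)}=\xi^0-\frac{\sum_B\eta_j^0}{y(B)}=\xi^0+O(s^{-1/2}).
\]
Changing $H$ changes $\xi_H$ by $O_m(1)$.

\begin{lemma}\label{lem:search}
With $O(\log n)$ runs we can either win or find an interval of length $O_m(E+1)$ containing $\xi_H$.
\end{lemma}
\begin{proof}
It suffices to treat one fixed choice of constants, with no early indices and $\omega=\tilde w$. Guess $\tau$ within a factor $2$ of $\delta/(E+1)$, and note that $\sqrt s=o(\tau)$. Fix a smooth $U_0:\mathbb R\to[0.3,1]$ that equals $0.3$ at $-0.2$ and equals $1$ outside $(-0.25,-0.15)$.

To probe a value $\xi'=\xi^0+O(s^{-1/2})$, switch on the penalty $P=U_0(z)+\eps(1-t)/\tau$ at time $1-\tau$. The inserted items then cost $c_{\rm in}=1-\tau+o(\tau)$. Choose $\xi\in[\xi',\xi'+2/\tau]$ with $\xi(c_{\rm in}-1)\equiv-0.2\pmod1$, and set $z=-0.2$. Later moves preserve $z\equiv\xi(c_{\rm in}-1)$.

Late entries have $\xi\hat c$ within $O(\delta)$ of an integer, and $|\xi-\xi^0|\beta=O(b)$. So if the run finishes, Lemma~\ref{lem:finish} applies with $\tilde z=z+\eps/2$, and we win. If it halts, its state is unsafe. Since $\sum_B\eta(o_j)^2=O(E+1)$, Taylor's theorem gives
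\[
0<\sum_B(1-y_j)\Delta^1_j\le U_0'(z)(\xi-\xi_H)\,y(B)+O(E+1)-\frac{\eps}{2\tau}\le U_0'(z)(\xi-\xi_H)\,y(B).
\]
This reveals the sign of $\xi-\xi_H$. Binary search reduces the interval to length $O(1/\tau)$.
\end{proof}

The next lemma supplies the penalty that breaks the tie. Let $\varphi_\vartheta$ be the centred Gaussian density of variance $\vartheta$.

\begin{lemma}\label{lem:heat}
Let $U_*$ be the sawtooth $U$ or the step $\mathbf 1[x>0]$, and let $K,\vartheta_*>0$. There are $\vartheta_0>0$ and a smooth function $Q(\vartheta,x)$ on $\vartheta>0$, with $|Q|\le2$ and with derivatives bounded on compact ranges of $\vartheta$, such that:
\begin{enumerate}
\item[(i)] $Q(\vartheta,\cdot)=U_**\varphi_\vartheta$ for $\vartheta\le\vartheta_0$.
\item[(ii)] At each point, $Q_\vartheta=\frac12Q_{xx}$ or $Q_\vartheta\ge\frac14Q_{xx}+K$. The equation can fail only if $\vartheta_0<\vartheta<\vartheta_*$ and, for the step, $|x|\le1$.
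\item[(iii)] $Q(\vartheta,0)<1/2$ for $\vartheta\ge\vartheta_*$. For the sawtooth, $Q$ is $1$-periodic in $x$ and tends uniformly to a constant below $1/2$ as $\vartheta\to\infty$. For the step, $0\le Q_x\le2\varphi_\vartheta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $W(\vartheta,\cdot)=U_**\varphi_\vartheta$. Then $W_\vartheta=\frac12W_{xx}$, and $W(\vartheta,0)=1/2$ by symmetry. As $\vartheta\to0$, we have $W_{xx}(\vartheta,-\sqrt\vartheta)\sim\varphi_1(1)/\vartheta$. Take a nonzero smooth bump $\phi\ge0$ supported near such a point, in a region where $W_{xx}\ge4K+4$. For the sawtooth, extend it periodically. Put
\[
\chi(\vartheta,\cdot)=\int_0^\vartheta\phi(\vartheta',\cdot)*\varphi_{\vartheta-\vartheta'}\,d\vartheta',\qquad Q=W-\kappa\chi ,
\]
with $\kappa>0$ small. Then $\chi_\vartheta-\frac12\chi_{xx}=\phi$. On the support of $\phi$, $Q_\vartheta-\frac14Q_{xx}=\frac14W_{xx}-O(\kappa)\ge K$. This gives (i) and (ii).

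For $\vartheta\ge\vartheta_*$ we have $\chi>0$. In the periodic case, $W\to1/2$ and $\chi$ tends to the integral of one bump. For the step, $|\phi_x(\vartheta',\cdot)|=O(\varphi_{\vartheta'})$ by compact support. Hence $|\chi_x|=O(\varphi_\vartheta)$, while $W_x=\varphi_\vartheta$.
\end{proof}

We need two consequences. First, both choices of $U_*$ are at least $U_*(x)-\eps$ on $[x,x+\eps]$. So (i) gives
\begin{equation}\label{eq:terminal}
Q(\vartheta,x+\eps)\ge U_*(x+\eps/2)-O(\eps)\qquad\text{for }\vartheta\le2\eps^4 .
\end{equation}
Second, let $\lambda=\Omega(1)$ with $\lambda=o(s^{-1/2})$, and suppose $\sum_Bx_j=O(\delta\lambda)$ and $\sum_Bx_j^2=(1+O(\delta))\lambda$. For bounded $\vartheta\ge\eps^4/2$, Taylor's theorem gives
\begin{equation}\label{eq:taylor}
\sum_B\big[Q(\vartheta-\theta\lambda t_j,x+\theta x_j)-Q(\vartheta,x)\big]
=\theta\lambda\Big(\frac\theta2Q_{xx}-Q_\vartheta+O_\eps\big(\delta+\max_B|x_j|\big)\Big).
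\end{equation}
The same holds with weights $1-y_j$, because $y_j=o(1)$ and $\sum y_j|x_j|=O(\sqrt{s\lambda})$.

\begin{lemma}\label{lem:nobad}
There is no bad sequence.
\end{lemma}
\begin{proof}
For each $m$, let the early indices be the $m$ with largest $y_j$ together with the $m$ with largest $|\eta_j^0|$. Choose the late indices outside these. Let $\pi$ be the $m$-th largest $|\eta_j^0|$, and put
\[
\xi^*=\xi_H,\qquad\eta_j^*=\xi^*y_j-a_j,\qquad\textstyle\sigma^2=\sum_B(\eta_j^*)^2 .
\]
Then $\sum_B\eta_j^*=0$, and $y_j\le\sqrt{s/m}$ on $B$. By Lemma~\ref{lem:prog}(i), $\pi$ is small when $m$ is large. There are $\Omega(1/s)$ band indices in $B$ with $y_j\ge w$, and as many with $y_j\le w$, all with $a_j=q$. In one of these groups $|\eta_j^*|\ge|\xi^*-\xi^0|w$. Hence
\begin{equation}\label{eq:close}
|\xi^*-\xi^0|\sqrt s=O(\sigma).
\end{equation}

Pass to a diagonal subsequence on which $E$ converges in $[0,\infty]$ and, for each $m$, $\sigma$ converges in $[0,\infty]$ and one of the following eventually holds:
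\[
\text{(A) }\ 0<\pi\le m^{-0.1}\sigma,\qquad\text{(B) }\ \pi>m^{-0.1}\sigma,\qquad\text{(C) }\ \pi=0 .
\]
Restrict $m$ to an infinite set on which the alternative is the same and the limits of $\sigma$ converge to some $\bar\sigma\in[0,\infty]$. The vectors $\eta^*$ and $\eta^0$ differ by $O(1)$ in Euclidean norm. So either $E\to\infty$ and $\sigma^2\sim E$, or $E$ is bounded and $\bar\sigma<\infty$. In each case below, $Q$ is fixed before $\eps$.

\medskip\noindent\emph{Case 1: $\bar\sigma>0$.}
Take $Q$ for the sawtooth, with $K$ large and $\vartheta_*=\min\{\bar\sigma^2,1\}/4$. By Lemma~\ref{lem:search} we can guess $\xi$ with $|\xi-\xi^*|\le\delta\sigma^2$. Guess $\lambda=(1\pm\delta)\sigma^2$. If $\bar\sigma<\infty$, put $\tau=1$. Otherwise put $\tau=\vartheta_1/\lambda$, where the constant $\vartheta_1$ is so large that $Q\le1/2-\Omega(1)$ for $\vartheta\ge\vartheta_1/2$. Take $\omega=q/\xi$ and $\bar\eta=\eps/10$. At time $1-\tau$ switch on
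\[
P(t,z)=Q\big(\lambda(1-t)+\eps^4,\,z+\eps\big)+\eps(1-t)/\tau ,
\]
with $z\equiv\xi(c_{\rm in}+\sum_H\hat y_j-1)\pmod1$. Here $c_{\rm in}$ is the cost inserted so far, and the guessed residues determine the right side.

If $\bar\sigma<\infty$, this initial value is $O_m(\delta)$ modulo $1$, since $\xi^*y(B)$ is an integer. In both subcases, Lemma~\ref{lem:heat}(iii) gives $P_0\le1/2-\Omega(1)$.

For $j\in B$ we have $|\eta(o_j)|\le\pi+O(m^{-1/2})<\bar\eta$. Apply \eqref{eq:taylor} with $x_j=\eta(o_j)$. Its error is dominated by the contribution $-\Omega(\eps\lambda)$ of the last term of $P$. So the equation in Lemma~\ref{lem:heat}(ii) gives (S1). Where the equation fails, we are in Phase~1 with $t\ge1/2$, and the inequality gives (S2). All states are safe, so the run finishes.

For an end set, $\xi(1-\hat c(S))$ is congruent to $-z$ modulo $1$, up to $2\bar\eta$ from the rounding at the checkpoint and $O_m(\delta)$ from the late entries. Replacing $\xi$ by $\xi^0$ adds $O(b)$. So \eqref{eq:finish} holds with $\tilde z=z+\eps/2$. By \eqref{eq:terminal} and Lemma~\ref{lem:finish}, we win.

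\medskip\noindent\emph{Case 2: $\bar\sigma=0$.}
Now the errors may be too small for $\xi^*$ and the residues to be guessed accurately enough. We approach them from one side instead. By Lemma~\ref{lem:search}, guess an interval $[\xi_-,\xi_+]\ni\xi^*$ of length $\delta$, and take $\omega=q/\xi_+$.

\emph{The penalty.} Under (A), guess $\hat\sigma=(1\pm\delta)\sigma$ and set $\bar\eta=\eps\hat\sigma/10$. Put $P_1(t,x)=Q(1-t+\eps^4,x+\eps)$, where $Q$ is taken for the step, with $K$ large and $\vartheta_*=1/4$. Under (B), guess $\hat\sigma\in[m^{0.15}\pi,2m^{0.15}\pi]$. Under (C), put $\hat\sigma=1/r$. In these two cases, let $P_1$ be a fixed smooth nondecreasing function of $x$, equal to $0$ for $x\le0$ and to $1$ for $x\ge1$.

A nonzero $\eta_j^0$ has absolute value at least $1/r$, so $\hat\sigma=\Omega(1/r)$ in all cases. Since $\pi\le\sqrt{E/m}$ and $\bar\sigma=0$, we also have $\hat\sigma\le\eps$. Let $P_2$ be smooth, with $\min\{|z|,1\}\le P_2(z)\le1$ and $P_2(0)\le\eps$. From time $0$, with $z=0$, use
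\[
P(t,z)=P_1(t,z/\hat\sigma)+\frac{\delta}{\ln r}\asinh(z/\hat\sigma)+P_2(z)+\eps(1-t).
\]
We have $|\eta(e)|=O(c(e)/s)$, so $|z|=O(r)$ and the second term is $O(\delta)$. Also $P_0\le1/2-\Omega(1)$.

Put $\ell=\hat\sigma+|z|$. We claim that for $\xi\in[\xi_-,\xi_+]$,
\begin{equation}\label{eq:safe}
\text{a state is safe if $\xi-\xi^*\le\delta\ell$, provided that $t<1/2$ or $\xi\ge\xi^*$.}
\end{equation}
The first two terms of $P$ are nondecreasing in $z$, with derivative $O_\eps(1/\ell)$, and $|\eta_j^*|\le\hat\sigma$ on $B$. So replacing $\eta(o_j)=\eta_j^*+(\xi-\xi^*)y_j$ by $\eta^*_j$ in these terms lowers the sums in (S1) and (S2) by at most $O_\eps(\delta)$. After this replacement, Taylor's theorem bounds the contribution of the second term by $O(\delta)$. The third term contributes $O_\eps(\delta+\sigma^2)$. Under (B) and (C), the first contributes $O(\sigma^2/\hat\sigma^2)+o(1)=O(m^{-0.1})$. Under (A), we use \eqref{eq:taylor} with $\lambda=1$ and $x_j=\eta_j^*/\hat\sigma$, which is $O(m^{-0.1})$ by \eqref{eq:close}. Where half moves are needed, we are in Phase~1 with $t\ge1/2$ and $\ell=O(\hat\sigma)$, so they are allowed. The last term of $P$ dominates all the errors, which proves \eqref{eq:safe}.

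\emph{Starting the run.} Cover $[\xi_-,\xi_+]$ by a grid of spacing at most $\delta\hat\sigma$. By \eqref{eq:safe} and Lemma~\ref{lem:run}(a), the run reaches time $\delta$ for every grid value $\xi\le\xi^*+\delta\hat\sigma$. Binary search finds a value $\xi_1$ whose run reaches time $\delta$, and which either equals $\xi_+$ or has a successor whose run halted. In both cases $\Delta=\xi_1-\xi^*\in[0,\delta]$. We continue this run.

\emph{Stuck states.} We replace the default rule as follows, maintaining $\xi\ge\xi^*$. At a stuck state, guess whether it is safe. If it is, guess the slot given by Lemma~\ref{lem:run}(a). Among the entries that make a good swap there, take one minimizing $\xi c(e)-\xi_+\hat c$. Comparing it with $(o_j,\hat y_j)$ gives
\begin{equation}\label{eq:entry}
\xi^*c(e)\le\xi^*y_j+\xi_+(\hat c-\hat y_j)+\Delta y_j .
\end{equation}
Here $\xi_+(\hat c-\hat y_j)$ is an integer. The initial blanks also satisfy \eqref{eq:entry}.

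If the state is unsafe, then $\xi-\xi^*>\delta\ell$ by \eqref{eq:safe}. Decrease $\xi$ by $\delta\ell$ and $z$ by $\delta^2\ell/2$. These \emph{corrections} decrease $z$ by at most $\delta\Delta/2$ in total, so they change $P_2$ by $O_\eps(\delta^2)$ in total. They never increase $P_1$, and each decreases the second term of $P$ by at least $\delta^3/(4\ln r)$. The potentials have range $O(s)$. So there are $O(\delta^{-3}\ln r)$ corrections and $O(\delta^{-3})$ swaps, and the run finishes.

\emph{The cost of an end set.} The remembered values $\eta$ of the inserted items in an end set $S$ sum to at most $z+2\bar\eta+\delta\Delta/2$. Each is at least $\xi^*c(e)-a(e)$. For the items inserted up to time $\delta$, the differences total at least $\delta\Delta$. The remaining $\delta\Delta/2$ pays for the terms $\Delta y_j$ in \eqref{eq:entry}. Using $\xi^*=\sum_ja_j+\sum_H\eta_j^*$, we obtain an integer $I$ with
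\begin{equation}\label{eq:cost}
\xi^*(1-c(S))\ge I-z-\sum_H(N_j-1)\eta_j^*-2\bar\eta .
\end{equation}
The same calculation with nominal costs shows that the right side equals $\xi^*(1-\hat c(S))+O(\bar\eta)+O_m(\delta)$. In particular it is positive and $O(\beta/s)$. So by \eqref{eq:close}, replacing $\xi^*$ by $\xi^0$ on the left costs $O(b\sigma)$. The late indices contribute $O(\pi\log m)+o(\sigma)$ to the sum.

We now apply Lemma~\ref{lem:finish}, using $U(x)\le\mathbf 1[x>0]+\min\{|x|,1\}$.

Under (A), settle all early indices. Then \eqref{eq:finish} holds with $\tilde z=z+\eps\hat\sigma/2$, and \eqref{eq:terminal} gives $U(\tilde z)\le P+O(\eps)$.

Under (C), settle them too. Here $\xi^*=\xi^0$ and $\sigma=0$, and \eqref{eq:cost} reads $\xi^0(1-c(S))\ge I-z$. The left side is a fraction with denominator $rw\le r$. So if $0<z<1/r$, it is at least $I$ and we take $\tilde z=0$. Otherwise we take $\tilde z=z$. Again $U(\tilde z)\le P+O(\eps)$.

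Under (B), the goal at the checkpoint is to make $Z=\sum_{\rm early}(N_j-1)\eta_j^*$ lie in $[-\eps,-2\hat\sigma]$. Given this, \eqref{eq:finish} holds with $\tilde z=z+Z+\hat\sigma$. Since $\tilde z>0$ forces $P_1=1$, we have $U(\tilde z)\le P+O(\eps)$.

It remains to achieve this goal. Among the indices of ranks $m/2$ to $m$ by $|\eta^0_j|$, choose $\lfloor m^{0.4}\rfloor$ with $y_j\le2\sqrt{s/m}$. By \eqref{eq:close} and the boundedness of $E$, they satisfy $\pi/2\le|\eta_j^*|=O(m^{-1/2})$. Gambling only on these keeps $|Z|\le\eps$. We gamble until $Z\le-2\hat\sigma$, and settle the other early indices.

If $m^{0.35}$ of the values $|\eta_j^*|$ lie in one dyadic range, use those. This is a symmetric walk with comparable steps and standard deviation $\Omega(m^{0.175}\pi)$, which is much larger than $\hat\sigma$. By the invariance principle, it reaches the goal with probability tending to $1$ as $m$ grows. Otherwise the values occupy $\Omega(m^{0.05})$ dyadic ranges. Discard the lowest $O(\log m)$ of these ranges and take one index from every third remaining range, in increasing order. Each value then exceeds the sum of its predecessors by at least $2\hat\sigma$. So each of $\Omega(m^{0.05})$ gambles reaches the goal with probability $1/4$.

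In every case some procedure wins on infinitely many instances, so the sequence is not bad.
\end{proof}

\begin{theorem}\label{thm:main}
There are an absolute constant $C$ and a randomized algorithm with the following property. For every instance of \eqref{eq:problem} and every $p\in(0,1/2]$, it makes $O(n\log^C(2nr)\log(1/p))$ value queries and, with probability at least $1-p$, returns a feasible $\mathbf x$ with $f(\mathbf x)\ge(1-1/\eu)\OPT$.
\end{theorem}
\begin{proof}
Enumerate the procedures. There is an integer $\nu$ such that, on every normalized instance with $n\ge\nu$, one of the first $\nu$ procedures wins with probability at least $1/2$. Otherwise, choosing a counterexample for each $\nu$ would give a bad sequence. Run these $\nu$ procedures, and solve smaller instances by exhaustive search. Proposition~\ref{prop:queries} below bounds the number of queries.

Let $V_0$ be the largest singleton value, so that $V_0\le\OPT\le nV_0$. Take a geometric grid of targets that covers this range, with ratio $1+n^{-2}/4$. A win at target $V$ gives value at least
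\[
(1-\eu^{-1-n^{-2}})V\ge(1-1/\eu)(1+n^{-2}/2)V .
\]
Perform binary search on the grid, repeating each test $O(\log(n/p))$ times. With probability at least $1-p$, every tested target $V\le\OPT$ is won. The search then ends at a won target that is either the last one or has a successor larger than $\OPT$. This gives the ratio. The reduction to sets and the padding multiply the number of items by $O(\log2r)$.
\end{proof}

\subsection{Bounding the Number of Oracle Calls}

\begin{proposition}\label{prop:queries}
Each procedure can be implemented with $n\log^{O(1)}(nr)$ queries in the worst case, so that its correctly guessed branch is completed with probability at least $1/2$.
\end{proposition}
\begin{proof}
The constants of the procedure are fixed, so evaluating a state takes $O(1)$ queries. A scan takes $O(n)$ queries. So does a search for a swap, since varying a nominal cost needs no query. On the correct branch there are $O(\log(nr))$ runs, each with $O(\log r)$ stuck states, and at most one use of Lemma~\ref{lem:cap}. By Lemma~\ref{lem:ascent}, each call to \textsc{Ascent} takes $O(n)$ expected queries.

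The binary searches make no guesses between probes, and the outcomes of the late slots are simply all tried. Apart from the stuck states of Case~2, there are boundedly many guesses, each from a list of polylogarithmic length. The guesses at those stuck states form a sequence of length $O(\log r)$, in which all but $O(1)$ terms call for a correction. There are $\log^{O(1)}r$ such sequences.

Explore this tree of guesses, and abandon a branch when its query count exceeds twice the bound on the expected count of the correct branch. Markov's inequality gives the claim.
\end{proof}

\section{Conclusion and Future Work}

Random sampling attains the optimal ratio $1-1/\eu$ for monotone DR-submodular maximization under an arbitrary knapsack constraint, with nearly linearly many queries. Three questions remain. One is to find a simple algorithm with a small explicit power of the logarithm. Another is to remove the dependence on $\log r$. The third concerns lattice submodular functions without diminishing returns, to which the binary reduction, and hence our theorem, does not apply.

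\end{document}
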